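# Minimal Investment Risk of Indivisible Assets with Cost and Return Constraints: A Theta-Function Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica formula for the minimal investment risk under cost and return constraints is homogeneous in the cost and the return, so it does not distinguish a small investor from a large one. In this paper, we ask how closely it can be approached when assets are traded in whole units. We take $N\to\infty$ assets with independent Gaussian returns and bounded parameters, $p\simeq\alpha N$ periods with $\alpha>1$, and constraints met within $o(N)$. The minimal risk per asset then exceeds the replica formula by a premium that does not depend on the capital, up to an error exponentially small in the squared capital per asset. For unit variances, the premium is $(\alpha-1)/24$ plus a term between $1/(64\pi\alpha)$ and $1/(8\alpha)$, and as $\alpha\downarrow1$ it equals $1/(4\pi e^2)$ within 1.5%. The lower bounds follow from a Hadamard-type inequality for the Riemann theta function, which holds for every lattice.

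## 1. Introduction

Statistical mechanical informatics has produced closed formulas for many portfolio problems with quenched disorder. Shinzato [1] introduced a purchase cost per unit of each asset, together with the size of the working capital, and derived the minimal investment risk by replica analysis. He also obtained two macroscopic relations, known earlier under a budget constraint [2]: the opportunity loss $\kappa=\alpha/(\alpha-1)$ and the Pythagorean theorem of the Sharpe ratio. He asked how general they are.

However, the optimal portfolio of Ref. [1] is linear in the cost and the return. Multiplying both by a constant only rescales it. The size of the capital matters once units cannot be divided. Round lots have been studied computationally [3,4], but we know of no evaluation of their effect on the quenched minimal risk.

That evaluation leads to the mean squared distance from a random point to the lattice of a Wishart matrix. The classical estimates are the sphere bound [5] and Babai's rounding [6]. For unit variances, their difference grows linearly in $\alpha$, and their ratio at $\alpha=1$ is $\pi e^2/12\simeq1.93$. A lower bound in terms of the covering radius is due to Autissier and Magazinov (see Ref. [7]). The closest work to our lower bound is that of Wang [8], who bounds the same quantity through independent dual vectors by an entropy estimate. The inverse Wishart lattice has been studied by replicas in vector precoding [9], and integer points of Gaussian polytopes by moment methods [10].

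In the present paper, we prove a lower bound for every lattice that is exact for orthogonal bases. Together with two upper bounds, it reduces the above difference to order $1/\alpha$ and the above ratio to $1.015$. For Gaussian markets with large capital, under the conditions given in Sect. 4, the two macroscopic relations then behave differently. The Pythagorean theorem survives up to an exponentially small error, whereas the opportunity loss is strictly smaller than $\alpha/(\alpha-1)$.

Section 2 gives the model and the results, and Sect. 3 the proofs. Section 4 discusses the macroscopic relations. Section 5 verifies one scalar inequality and tabulates the bounds, and Sect. 6 concludes.

## 2. Model setting

We consider $N$ assets and $p$ periods, with short selling allowed and $p/N\to\alpha>1$. One unit of asset $i$ has cost $c_i$ and mean return $r_i$. The modified returns $x_{i\mu}\sim\mathcal N(0,v_i)$ are independent.

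We assume that $|c_i|,|r_i|,v_i,v_i^{-1}\le K$ and that the empirical distribution of $(r_i,c_i,v_i)$ converges. Limiting averages are written $\langle\cdot\rangle$, and $\bar v$ is any upper bound for the $v_i$. We also assume
$$\langle v^{-1}c^2\rangle\langle v^{-1}r^2\rangle>\langle v^{-1}rc\rangle^2 .$$

Let $B\in\mathbf R^{p\times N}$ have entries $B_{\mu i}=x_{i\mu}/\sqrt N$. Put $J=B^{\rm T}B$, $D={\rm diag}(v_i)$ and $A=(c,r)\in\mathbf R^{N\times2}$. The investment risk is $\mathcal H(w)=\frac12\|w\|_J^2$, where $\|w\|_J^2=w^{\rm T}Jw$.

Fix $(C,R)\ne(0,0)$. For real portfolios with $c^{\rm T}w=NC$ and $r^{\rm T}w=NR$, the minimal risk per asset found in Ref. [1] is
$$\varepsilon=\frac{\alpha-1}{2}\,q,\qquad q=\frac1{\langle v^{-1}c^2\rangle}\left(C^2+\frac{(R-R_0)^2}{V}\right),\tag{1}$$
where
$$R_0=C\frac{\langle v^{-1}rc\rangle}{\langle v^{-1}c^2\rangle},\qquad V=\frac{\langle v^{-1}r^2\rangle}{\langle v^{-1}c^2\rangle}-\left(\frac{\langle v^{-1}rc\rangle}{\langle v^{-1}c^2\rangle}\right)^2 .$$

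Integer portfolios cannot in general meet the constraints exactly. We therefore fix any tolerance with $K<\tau_N=o(N)$ and set
$$\mathcal W_{\mathbf Z}=\{w\in\mathbf Z^N:\ |c^{\rm T}w-NC|\le\tau_N,\ |r^{\rm T}w-NR|\le\tau_N\},\qquad \varepsilon_{\mathbf Z}=\frac1N\inf_{w\in\mathcal W_{\mathbf Z}}\mathcal H(w).$$
The *premium* is defined by
$$\Delta_N=\frac1{2N}E\int_{[0,1]^N}d_J(u)^2\,du,\qquad d_J(u)=\min_{k\in\mathbf Z^N}\|k-u\|_J .$$
It does not involve $C$, $R$, $c$ or $r$. Below, $o_P$ and $O_P$ denote orders in probability as $N\to\infty$.

**Theorem 1.** Under the above assumptions,
$$|\varepsilon_{\mathbf Z}-\varepsilon-\Delta_N|\le\alpha\langle v\rangle\exp\left(-\frac{2\pi^2q}{\alpha\bar v}\right)+o_P(1).$$

**Theorem 2.** Write $\Delta_N=(\alpha-1)\langle v\rangle/24+\delta_N$. Under the same assumptions, for every $\alpha>1$,
$$\frac1{64\pi\alpha\langle v^{-1}\rangle}-o(1)\ \le\ \delta_N\ \le\ \langle v\rangle\min\left\{\frac1{48},\frac1{8\alpha}\right\}+o(1).$$

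**Theorem 3.** If in addition all $v_i=1$, then
$$\frac1{4\pi e^2}\le\liminf_{\alpha\downarrow1}\liminf_{N\to\infty}\Delta_N\le\limsup_{\alpha\downarrow1}\limsup_{N\to\infty}\Delta_N\le\frac{1.015}{4\pi e^2}.$$

We use the following standard facts [11,12].

- The norms $\|J\|$ and $\|J^{-1}\|$ are below a constant with probability tending to one, and $\|J\|$ has bounded moments.
- The quantity $h_i=1/(J^{-1})_{ii}$ is distributed as $v_i\chi^2_{p-N+1}/N$.
- The squared Gram–Schmidt lengths of the columns of $B$ are independent and distributed as $v_i\chi^2_{p-i+1}/N$.

In particular,
$$\frac1N\log\det J=\langle\log v\rangle+\log g_\alpha+o_P(1),\qquad \log g_\alpha=\int_0^1\log(\alpha-t)\,dt .\tag{2}$$

## 3. Theta-function analysis

Integrals without a stated domain are over the unit cube.

### 3.1 A lower bound for every lattice

In this subsection $J$ is any positive definite matrix. By Poisson summation, the partition function at inverse temperature $\beta$ is
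$$Z(u)=\sum_{k\in\mathbf Z^N}e^{-\beta\|k-u\|_J^2/2}=\frac{(2\pi/\beta)^{N/2}}{\sqrt{\det J}}\,\Theta_{(\beta J)^{-1}}(u),\tag{3}$$
where
$$\Theta_\Sigma(u)=\sum_{k\in\mathbf Z^N}e^{-2\pi^2k^{\rm T}\Sigma k+2\pi{\rm i}k^{\rm T}u}.$$
The function $\Theta_\Sigma$ is entire. On real arguments it is the density of $\mathcal N(0,\Sigma)$ modulo $\mathbf Z^N$, and hence is positive.

**Theorem 4.** Let $\ell(x)=\sum_{n\ge1}\log(1-e^{-2\pi nx})$. For every positive definite $\Sigma$,
$$\int\log\Theta_\Sigma(u)\,du\le\sum_{i=1}^N\ell(2\pi\Sigma_{ii}).$$

By Jacobi's triple product, equality holds for diagonal $\Sigma$. Thus deleting the off-diagonal entries cannot decrease the left side, as in Hadamard's determinant inequality. The proof combines two classical tools, Szegő's extremal problem [13] and the convexity of the Ronkin function [14].

*Proof.* Write $u=(u',t)$ and
$$\Sigma=\begin{pmatrix}\Sigma'&b\\ b^{\rm T}&s\end{pmatrix}.$$
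Then $\Theta_\Sigma(u',t)=\sum_m a_m(u')e^{2\pi{\rm i}mt}$, where
$$a_m(u')=e^{-2\pi^2sm^2}\Theta_{\Sigma'}(u'+2\pi{\rm i}mb).\tag{4}$$
For $N=1$ we read $\Theta_{\Sigma'}=1$. Define the entire periodic functions
$$T_n=\det(a_{j-l})_{j,l=1}^n,\qquad T_n^+=\det(a_{j-l+1})_{j,l=1}^n,\qquad T_0=1.$$

For real $u'$, the matrix $(a_{j-l})$ is the Gram matrix of monomials for the weight $\Theta_\Sigma(u',\cdot)$. Hence $T_n>0$, and $T_{n+1}/T_n$ is the minimum of $\int|P(e^{2\pi{\rm i}t})|^2\Theta_\Sigma\,dt$ over monic polynomials $P$ of degree $n$. Every monic $P$ satisfies $\int\log|P(e^{2\pi{\rm i}t})|\,dt\ge0$. Jensen's inequality therefore gives
$$\int\log\Theta_\Sigma(u',t)\,dt\le\log(T_{n+1}/T_n).$$
The Desnanot–Jacobi identity reads $T_{n+1}T_{n-1}=T_n^2-|T_n^+|^2$. With $X_n=|T_n^+/T_n|^2<1$, we obtain for every $M$
$$\int\log\Theta_\Sigma(u',t)\,dt\le\log\Theta_{\Sigma'}(u')+\sum_{n=1}^M\log(1-X_n(u')).\tag{5}$$

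Next, Eq. (4) gives $a_{m+1}(u')=e^{-2\pi^2s(2m+1)}a_m(u'+2\pi{\rm i}b)$. The factors $e^{-4\pi^2s(j-l)}$ cancel in the determinant, so
$$T_n^+(u')=e^{-2\pi^2ns}\,T_n(u'+2\pi{\rm i}b).$$
Consider $F(z)=\int\log|T_n(u'+zb)|\,du'$ for $z\in\mathbf C$. This function is subharmonic. It does not depend on ${\rm Re}\,z$, by periodicity. It satisfies $F(\bar z)=F(z)$, because $T_n$ is real on real arguments. Hence it is an even convex function of ${\rm Im}\,z$, and $F(2\pi{\rm i})\ge F(0)$. This means that
$$\int\log X_n\,du'\ge-4\pi^2ns .$$
The function $x\mapsto\log(1-e^x)$ is concave and decreasing for $x<0$, so
$$\int\log(1-X_n)\,du'\le\log(1-e^{-4\pi^2ns}).$$
Integrating Eq. (5) and letting $M\to\infty$ gives $\int\log\Theta_\Sigma\le\int\log\Theta_{\Sigma'}+\ell(2\pi s)$. Induction on $N$ completes the proof. ∎

**Corollary 5.** For every positive definite $J$ and every $\nu>0$, with $h_i=1/(J^{-1})_{ii}$,
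$$\int d_J(u)^2\,du\ \ge\ \frac1{12}\sum_{i=1}^Nh_i+\frac{\nu}{2\pi}\log\frac{\det J}{\prod_{i}(h_i+\nu)}.\tag{6}$$

*Proof.* The modular identity of the Dedekind eta function states that
$$\ell(x)+\frac12\log x+\frac{\pi}{12x}=\ell(1/x)+\frac{\pi x}{12}.$$
We have $\ell\le0$. Since $\pi/6<\log2$, we also have $\pi t/12\le\frac12\log(1+t)$ for $0\le t\le1$. Using the left side for $x\ge1$ and the right side for $x\le1$, we see that their common value is at most $\frac12\log(1+x)$. Thus
$$\ell(x)\le\frac12\log(1+1/x)-\frac\pi{12x}.$$
Take $\beta=2\pi/\nu$ in Eq. (3), so that $2\pi\Sigma_{ii}=\nu/h_i$. Theorem 4 gives
$$\int\log Z\,du\le\frac12\log\frac{\prod_i(h_i+\nu)}{\det J}-\frac{\pi}{12\nu}\sum_ih_i .$$
Finally, $\log Z(u)\ge-\pi d_J(u)^2/\nu$. ∎

The limit $\nu\to0$ gives $\int d_J^2\ge\frac1{12}\sum_ih_i$, with equality for diagonal $J$. Keeping the temperature positive to obtain a better bound follows the zero-entropy idea of Krauth and Mézard [15].

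### 3.2 Dependence on the capital

We return to the market of Sect. 2.

**Lemma 6.** Let $u$ be uniform modulo $\mathbf Z^N$ and independent of $J$. Let $k$ attain $d_J(u)$. Then $d_J(u)^2/(2N)-\Delta_N\to0$ in $L^1$, and $A^{\rm T}(k-u)=O_P(\sqrt N)$.

*Proof.* Write $B=GD^{1/2}/\sqrt N$ and $u_i\equiv\Phi(g_i)$ modulo 1. Here $G$ and $g$ are standard Gaussian, and $\Phi$ is the normal distribution function.

On the event $\|J\|,\|J^{-1}\|\le L$, we have $d_J(u)\le\sqrt{LN}/2$ and $|k-u|\le L\sqrt N/2$. Using the minimizer of one instance in another shows that $d_J(u)$ is Lipschitz in $(G,g)$ on this event, with a constant independent of $N$. Lipschitz extension and Gaussian concentration put $d_J(u)$ within $O_P(1)$ of a deterministic number. The first claim follows because $d_J^2/N\le\|J\|/4$ is uniformly integrable.

The minimizer is almost surely unique. For any diagonal sign matrix $S$, the pair $(SJS,Su)$ has the law of $(J,u)$, with $u$ taken modulo $\mathbf Z^N$. Hence the coordinates of $k-u$ have independent symmetric signs given their absolute values. Since $|k-u|^2=O_P(N)$, the second claim follows. ∎

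**Lemma 7.** There is a constant $K'$ such that, for large $N$ and every $b\in\mathbf R^2$, some $k\in\mathbf Z^N$ satisfies
$$|A^{\rm T}k-b|_\infty\le K,\qquad |k|^2\le K'(|b|+|b|^2/N).$$

*Proof.* The vector $x=D^{-1}A(A^{\rm T}D^{-1}A)^{-1}b$ satisfies $A^{\rm T}x=b$ and $|x|_\infty=O(|b|/N)$. Let $L_i$ be the affine function that agrees with $t^2$ at $\lfloor x_i\rfloor$ and $\lfloor x_i\rfloor+1$. Then $L_i(x_i)\le x_i^2+|x_i|$.

Minimize $\sum_iL_i(y_i)$ subject to $A^{\rm T}y=b$ and $\lfloor x_i\rfloor\le y_i\le\lfloor x_i\rfloor+1$. A minimizing vertex has at most two noninteger coordinates. Round these to the nearest integers to obtain $k$. Each constraint changes by at most $K$. Moreover $k_i^2\le2L_i(y_i)$, so $|k|^2\le2(|x|^2+|x|_1)$. ∎

*Proof of Theorem 1.* First we separate the target from the lattice. Put
$$w_0=D^{-1}A(A^{\rm T}D^{-1}A)^{-1}(NC,NR)^{\rm T},\qquad \Pi=D^{-1}A(A^{\rm T}D^{-1}A)^{-1}A^{\rm T}.$$
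Then $\Pi w_0=w_0$ and $q_N=w_0^{\rm T}Dw_0/N\to q$. Since $\Pi^{\rm T}D(I-\Pi)=0$, the matrices $B\Pi$ and $B(I-\Pi)$ are independent.

Let $B'$ be an independent copy of $B$, and set $\tilde B=B(I-\Pi)+B'\Pi$ and $\tilde J=\tilde B^{\rm T}\tilde B$. Then $\tilde B$ has the law of $B$ and is independent of $z_0=Bw_0\sim\mathcal N(0,q_NI)$. We have
$$Bw=z_0+\tilde B(w-w_0)+(B-B')\Pi(w-w_0).$$
On $\mathcal W_{\mathbf Z}$, $|\Pi(w-w_0)|=O(\tau_N/\sqrt N)=o(\sqrt N)$. Put $\tilde w=w_0-\tilde J^{-1}\tilde B^{\rm T}z_0$. Completing the square gives, uniformly on $\mathcal W_{\mathbf Z}$,
$$|Bw|=\left(q_N\chi^2_{p-N}+\|w-\tilde w\|_{\tilde J}^2\right)^{1/2}+o_P(\sqrt N),\tag{7}$$
where $q_N\chi^2_{p-N}/(2N)\to\varepsilon$. Given $\tilde J$, the law of $\tilde w$ is $\mathcal N(w_0,q_N\tilde J^{-1})$.

Next we move $\tilde w$ slightly to make it uniform modulo $\mathbf Z^N$, by a version of the Knothe–Rosenblatt transform. Condition on $\tilde J$. The innovations
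$$\xi_i=\tilde w_i-E[\tilde w_i\mid\tilde w_1,\dots,\tilde w_{i-1}]$$
are independent Gaussians with variances $s_i\ge q_N/\tilde J_{ii}$. Define
$$\zeta_i=\int_0^{\xi_i}(\Theta_{s_i}(t)-1)\,dt=\sum_{n\ge1}\frac{e^{-2\pi^2n^2s_i}}{\pi n}\sin(2\pi n\xi_i),\qquad u=\tilde w+\zeta .$$
The variable $\xi_i+\zeta_i=\int_0^{\xi_i}\Theta_{s_i}$ is uniform modulo 1 and independent of the earlier innovations. Hence $u$ modulo $\mathbf Z^N$ is uniform and independent of $\tilde J$.

Given $\tilde J$, the $\zeta_i$ are independent and symmetric. They satisfy $|\zeta_i|\le e^{-2\pi^2s_i}$. This follows from the series when the right side is at most $1/2$, and from $|\zeta_i|\le1/2$ otherwise. The off-diagonal part of $\|\zeta\|^2_{\tilde J}$ has conditional mean zero and variance $O_P(N)$. Also $\max_i\tilde J_{ii}\le\alpha\bar v+o_P(1)$. With $\eta=e^{-2\pi^2q/(\alpha\bar v)}$, we get
$$\|\zeta\|_{\tilde J}^2/N\le\alpha\langle v\rangle\eta^2+o_P(1).\tag{8}$$

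Finally we restore the constraints. Let $k$ attain $d_{\tilde J}(u)$. Each of $A^{\rm T}(k-u)$, $A^{\rm T}\zeta$ and $A^{\rm T}(\tilde w-w_0)$ is $O_P(\sqrt N)$. By Lemma 7, $k$ is within $o_P(\sqrt N)$ of $\mathcal W_{\mathbf Z}$. The triangle inequality now gives
$$\Big|\min_{w\in\mathcal W_{\mathbf Z}}\|w-\tilde w\|_{\tilde J}-d_{\tilde J}(u)\Big|\le\|\zeta\|_{\tilde J}+o_P(\sqrt N).$$
Coordinatewise rounding shows that $\Delta_N\le\alpha\langle v\rangle/24+o(1)$. By Lemma 6 and Eqs. (7) and (8),
$$|\varepsilon_{\mathbf Z}-\varepsilon-\Delta_N|\le\alpha\langle v\rangle\left(\frac{\eta}{\sqrt{12}}+\frac{\eta^2}2\right)+o_P(1).$$
The bracket is at most $\eta$. ∎

### 3.3 Bounds on the premium

*Proof of the lower bounds in Theorems 2 and 3.* We have $\max_i|h_i-(\alpha-1)v_i|=o_P(1)$. Equations (2) and (6) give, for every $\nu>0$,
$$\liminf_{N\to\infty}\delta_N\ge\frac\nu{4\pi}\left\langle\log\frac{g_\alpha}{\alpha-1+\nu/v}\right\rangle\ge\frac\nu{4\pi}\log\frac{g_\alpha}{\alpha-1+\nu\langle v^{-1}\rangle}.\tag{9}$$
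For Theorem 3, take $\nu=e^{-2}$ and use $g_1=1/e$.

For Theorem 2, take $\nu=1/(4\langle v^{-1}\rangle)$ and expand
$$\log\frac{g_\alpha}{\alpha-3/4}=\sum_{n\ge1}\frac1n\left[\left(\frac34\right)^n-\frac1{n+1}\right]\alpha^{-n}.$$
The first term is $1/(4\alpha)$. The coefficients are positive for $n\le7$ and negative for $n\ge8$. Comparing with $\alpha=1$, the terms with $n\ge2$ sum to at least $\alpha^{-7}(\log4-5/4)>0$. ∎

For the upper bound of order $1/\alpha$, we use the state evolution theorem for approximate message passing [16,17] in the following form.

Let $G\in\mathbf R^{p\times N}$ have independent $\mathcal N(0,1/p)$ entries. Let $\lambda_i$ be bounded labels, independent of $G$, whose empirical law converges to that of $\Lambda$. Let $f(y,\lambda)$ be continuous and uniformly Lipschitz in $y$. Define centered jointly Gaussian variables $Y_t$, independent of $\Lambda$, by
$$Y_0=0,\qquad E[Y_{t+1}Y_{t'+1}]=\alpha^{-1}E[f(Y_t,\Lambda)f(Y_{t'},\Lambda)],$$
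and suppose that $E[Y_t^2]>0$ for $t\ge1$. Put $b_t=\alpha^{-1}E[\partial_yf(Y_t,\Lambda)]$ for $t\ge1$. Starting from $y^0=0$ and $s^{-1}=0$, iterate
$$x_i^t=f(y_i^t,\lambda_i),\qquad s^t=Gx^t+b_ts^{t-1},\qquad y^{t+1}=x^t-G^{\rm T}s^t .$$
Then, for fixed $t$ and $t'$, the following hold in probability: $(s^t)^{\rm T}s^{t'}/p\to E[Y_{t+1}Y_{t'+1}]$, and the empirical law of $(y_i^t,\lambda_i)$ converges to that of $(Y_t,\Lambda)$.

*Proof of the upper bounds in Theorem 2.* The first bound is Babai's [6]. Order the assets by increasing $v_i$. The centered Gram–Schmidt box is a fundamental domain of the lattice. Hence, by Chebyshev's sum inequality,
$$\Delta_N\le\frac1{24N}\sum_iv_i\frac{p-i+1}N\le\frac{(\alpha-1/2)\langle v\rangle}{24}+o(1).$$

For the second bound, fix $\omega\in(1/\alpha,1)$. Let $\psi$ be the continuous staircase that equals the integer $n$ within distance $(1-\omega)/2$ of $n$ and has slope $1/\omega$ elsewhere. Write $B=\sqrt{p/N}\,GD^{1/2}$, let $u$ be uniform on the cube, and take
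$$\lambda_i=(u_i,v_i),\qquad f(y,(u,v))=\sqrt v\,\big(\psi(u+y/\sqrt v)-u\big).$$
The periodic function $\psi(t)-t$ has mean zero and mean square $(1-\omega)^2/12$. Also $\int\psi'=1$ and $\int\psi'^2=1/\omega$. Averaging over $u$, and using the Cauchy–Schwarz inequality in the last case, gives
$$E_uf^2=y^2+\frac{v(1-\omega)^2}{12},\qquad E_u\partial_yf=1,\qquad E_u(f(y)-f(y'))^2\le\frac{(y-y')^2}\omega .$$
Therefore $b_t=1/\alpha$, and as $t\to\infty$,
$$E[Y_t^2]\to\frac{\langle v\rangle(1-\omega)^2}{12(\alpha-1)},\qquad E[(Y_{t+1}-Y_t)^2]\le(\alpha\omega)^{-t}E[Y_1^2]\to0 .$$

Put $\hat w_i=\psi(u_i+y_i^t/\sqrt{v_i})$, so that $D^{1/2}(\hat w-u)=x^t$. Since $Gx^t=s^t-s^{t-1}/\alpha$, the quantity $\|\hat w-u\|_J^2/N$ converges in probability to $E[(\alpha Y_{t+1}-Y_t)^2]$. As $t\to\infty$, this tends to $(\alpha-1)\langle v\rangle(1-\omega)^2/12$.

Now round the coordinates of $\hat w$ to adjacent integers, independently and without bias. On average this adds $\sum_iJ_{ii}\{\hat w_i\}(1-\{\hat w_i\})$ to the squared distance, where braces denote fractional parts. Divided by $N$, the added term tends to $\alpha\langle v\rangle\omega/6$. By Lemma 6,
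$$\limsup_{N\to\infty}\Delta_N\le\frac{\langle v\rangle}{24}\left[(\alpha-1)(1-\omega)^2+2\alpha\omega\right].$$
As $\omega\downarrow1/\alpha$, the bracket tends to $\alpha-1+3/\alpha-1/\alpha^2$. ∎

### 3.4 The limit $\alpha\downarrow1$

Let $v_i=1$, $\sigma^2=1.015/(2\pi e^2)$ and $\gamma=\frac12\log1.015$. Define
$$\vartheta(\lambda)=\sum_{n\in\mathbf Z}e^{-\lambda n^2},\qquad \mathcal I(x)=\max_{0\le\rho\le1}\frac12\left[\log(1+\rho x)-\frac{\rho^2x}{1+\rho x}\right].$$
In Sect. 5 we verify that
$$\inf_{\lambda>0}\left[\lambda\sigma^2x+\log\vartheta(\lambda)\right]\le\gamma+\mathcal I(x)\qquad(x\ge0).\tag{10}$$

*Proof of the upper bound in Theorem 3.* We show that a shell of radius $\sigma\sqrt N$ overlaps its integer translates so little that it covers a substantial part of the torus.

Let $z\sim\mathcal N(0,I_p)$ be independent of $B$, and put $\xi=\sigma J^{-1}B^{\rm T}z$. Given $B$, it has the density $\varphi$ of $\mathcal N(0,\sigma^2J^{-1})$. Let
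$$\mathcal S=\{x:\ |\|x\|_J^2/\sigma^2-N|\le N^{2/3}\},\qquad n(x)=\#\big((x+\mathbf Z^N)\cap\mathcal S\big).$$
With probability tending to one, $\xi\in\mathcal S$ and $|z|^2\le p+N^{2/3}$.

Fix $z$ with $|z|^2\le p+N^{2/3}$. If $\xi$ and $\xi+k$ both lie in $\mathcal S$, then
$$|z+Bk/\sigma|^2-|z|^2=\frac{\|\xi+k\|_J^2-\|\xi\|_J^2}{\sigma^2}\le2N^{2/3}.$$
Here $Bk/\sigma\sim\mathcal N(0,xI_p)$ with $x=|k|^2/(N\sigma^2)$. By Chernoff's bound, for $0\le\rho\le1$ this event has probability at most
$$e^{\rho N^{2/3}}(1+\rho x)^{-p/2}\exp\left(\frac{|z|^2\rho^2x}{2(1+\rho x)}\right).$$
For the best $\rho$, this is at most $e^{2N^{2/3}-p\mathcal I(x)}$.

The number of $k$ with $|k|^2=m$ is at most $e^{\lambda m}\vartheta(\lambda)^N$ for every $\lambda>0$. Hence Eq. (10) gives
$$E[\,n(\xi)\mathbf 1_{\xi\in\mathcal S}\mid z\,]\le e^{\gamma N+2N^{2/3}}\sum_{m\ge0}e^{-(p-N)\mathcal I(m/(N\sigma^2))}.$$
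The sum is $O(N)$, because $\mathcal I(x)\ge\max\{0,\frac12\log(1+x)-\frac12\}$. By Markov's inequality, there is $n_0=e^{\gamma N+o(N)}$ such that $\xi\in\mathcal S$ and $n(\xi)\le n_0$ with probability tending to one.

Put $\epsilon_\alpha=\frac12\log(eg_\alpha)$. Equation (2) gives $\sup_{\mathcal S}\varphi\le e^{(\epsilon_\alpha-\gamma)N+o_P(N)}$. Folding $\mathbf R^N$ onto the cube, we have
$$P(\xi\in\mathcal S,\ n(\xi)\le n_0\mid B)\le n_0\,\sup_{\mathcal S}\varphi\cdot{\rm vol}\{u\in[0,1]^N:n(u)\ge1\}.$$
Thus $d_J(u)^2\le\sigma^2(N+N^{2/3})$ on a set of volume at least $e^{-\epsilon_\alpha N-o_P(N)}$.

The function $d_J$ is $\|B\|$-Lipschitz. Writing $u_i=\Phi(g_i)$ and using Gaussian concentration, we get
$${\rm vol}\left\{u:\ d_J(u)\le\int d_J-t\right\}\le e^{-\pi t^2/\|B\|^2}.$$
We compare the two volumes, using $\|B\|\to1+\sqrt\alpha$ and Lemma 6. The result is
$$\sqrt{2\Delta_N}\le\sigma+(1+\sqrt\alpha)\sqrt{\epsilon_\alpha/\pi}+o(1).$$
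Finally, $\epsilon_\alpha\to0$ as $\alpha\downarrow1$. ∎

## 4. Discussion

We first compare the two models near $\alpha=1$. Equation (1) vanishes continuously there. For whole units, let $v_i=1$ and $q\ge1/2$. If $\alpha>1$ is close enough to 1, Theorems 1 and 3 give $0.0107<\varepsilon_{\mathbf Z}<0.0110$ with probability tending to one.

In contrast, $\varepsilon_{\mathbf Z}=0$ almost surely when $p\le N-3$ and $N$ is large. Indeed, for every $m\in\mathbf Z^N$, the row space of $B$ almost surely meets the span of $c,r,m$ only at zero. Hence $B^{\rm T}a+Ab\in\mathbf Z^N$ forces $a=0$. By Kronecker's theorem, the closure of $\{(Bk,A^{\rm T}k):k\in\mathbf Z^N\}$ contains $\mathbf R^p\times\{0\}$. Adding a suitable $k$ to a portfolio supplied by Lemma 7 keeps it feasible and makes its risk arbitrarily small. In this market, the minimal risk therefore jumps at $\alpha=1$.

Next we consider the Sharpe ratio. Fix $\alpha>1$, assume $R_0>C>0$, and let $C$ be large. Let $\bar\varepsilon(R)$ be the upper limit, as $N\to\infty$, of the median of $\varepsilon_{\mathbf Z}$. Put $\Delta=\limsup\Delta_N$ and $S(R)=(R-C)/\sqrt{2\bar\varepsilon(R)}$. Theorem 1 gives, for all $R$,
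$$\left|\bar\varepsilon(R)-\frac{a+b(R-R_0)^2}2\right|\le\epsilon_C:=\alpha\langle v\rangle\exp\left(-\frac{2\pi^2C^2}{\alpha\bar v\langle v^{-1}c^2\rangle}\right),$$
where
$$a=\frac{(\alpha-1)C^2}{\langle v^{-1}c^2\rangle}+2\Delta,\qquad b=\frac{\alpha-1}{V\langle v^{-1}c^2\rangle}.$$
The Cauchy–Schwarz inequality and its equality case give
$$\max_{R\ge C}\frac{(R-C)^2}{a+b(R-R_0)^2}=\frac{(R_0-C)^2}a+\frac1b .$$
Any $R_{\min}$ that minimizes $\bar\varepsilon$ within $\epsilon_C$ satisfies $|R_{\min}-R_0|=O(\sqrt{\epsilon_C})$. Consequently,
$$\sup_{R\ge C}S^2(R)=S^2(R_{\min})+S^2(\infty)+O(\sqrt{\epsilon_C}).$$
Indivisibility lowers both $\sup S^2$ and $S^2(R_{\min})$ by an amount of order $C^{-2}$. The Pythagorean theorem nevertheless holds up to an error exponentially small in $C^2$.

Finally, we compare with the annealed system, $\varepsilon_{{\rm OR},\mathbf Z}=N^{-1}\min_{\mathcal W_{\mathbf Z}}E[\mathcal H(w)]$. Suppose that the limiting law of $(r,c,v)$ has a density, as in the experiments of Ref. [1]. Let $(C,R)=t(C_1,R_1)$, and send first $N$ and then $t$ to infinity. On $\mathcal W_{\mathbf Z}$,
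$$w^{\rm T}Dw=Nq+(w-w_0)^{\rm T}D(w-w_0)+o(N).$$
The coordinates of $w_0$ are $t(a_1c_i+a_2r_i)/v_i+o(1)$, with $(a_1,a_2)\ne0$. By the Riemann–Lebesgue lemma, their fractional parts become uniform and independent of $(r,c,v)$.

Coordinatewise rounding minimizes the quadratic term above over $\mathbf Z^N$, and it gives $\langle v\rangle/12$ per asset in the limit. Its constraint errors per asset tend to zero, so Lemma 7 repairs them at vanishing cost. Hence
$$\varepsilon_{{\rm OR},\mathbf Z}=\frac\alpha2\left(q+\frac{\langle v\rangle}{12}\right)+o(1),$$
and Theorem 1 yields, in probability,
$$\varepsilon_{\mathbf Z}-\frac{\alpha-1}\alpha\,\varepsilon_{{\rm OR},\mathbf Z}=\delta_N+o(1).$$
Thus $\delta_N$ is exactly the defect in the opportunity loss relation. By Theorem 2, this defect is positive for every $\alpha>1$ and is of order $1/\alpha$ for a fixed law of $v$. In particular, for each sufficiently large $t$, the ratio $\varepsilon_{{\rm OR},\mathbf Z}/\varepsilon_{\mathbf Z}$ stays strictly below $\alpha/(\alpha-1)$ as $N\to\infty$.

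## 5. Numerical evaluation

We first prove Eq. (10). Write $x=2\sinh2a$. The maximum defining $\mathcal I$ is attained at $\rho=(1+\tanh a)/2$, and
$$\mathcal I(x)=a-\tfrac12\tanh a,\qquad \mathcal I'(x)=\frac1{8\cosh^2a}.$$
Hence $\mathcal I$ is concave. For fixed $\lambda$, the function $L_\lambda(x)=\lambda\sigma^2x+\log\vartheta(\lambda)$ is affine. It therefore suffices to compare the two at the endpoints of an interval. In the following table, the second column is rounded down and the last two are rounded up.

| $x$ | $\gamma+\mathcal I(x)$ | $L_{5.6}(x)$ | $L_{3.7}(x)$ |
|---|---|---|---|
| 0 | 0.00744 | 0.00737 | |
| 1 | 0.13001 | 0.12980 | 0.12916 |
| 6.5 | 0.58549 | | 0.57406 |

This proves Eq. (10) on $[0,6.5]$.

For $x\ge6.5$, take $\lambda=1/(2\sigma^2x)$. Poisson summation gives
$$L_\lambda(x)=\gamma+\tfrac12\log x-\tfrac12+\log\vartheta(2\pi^2\sigma^2x).$$
The choice $\rho=1$ gives $\mathcal I(x)\ge\frac12\log x-\frac12+\frac1{1+x}$. It remains to check that
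$$(1+x)\big(\vartheta(2\pi^2\sigma^2x)-1\big)\le1 .$$
The left side is less than $0.91$ at $x=6.5$. Each term of its series decreases thereafter, since $2\pi^2\sigma^2>0.43$. This completes the proof of Eq. (10).

The next table shows the resulting asymptotic bounds on $\Delta_N$ for $v_i=1$. The lower bound is Eq. (9) with $\nu=1/4$, except in the first row, where $\nu=e^{-2}$.

| $\alpha$ | $(\alpha-1)/24$ | sphere bound | present lower bound | best upper bound | Babai bound |
|---|---|---|---|---|---|
| $\downarrow1$ | 0 | 0.01076 | 0.01076 | 0.01094 | 0.0209 |
| 2 | 0.0417 | 0.0430 | 0.0449 | 0.0625 | 0.0625 |
| 5 | 0.1667 | 0.1314 | 0.1677 | 0.1875 | 0.1875 |
| 10 | 0.3750 | 0.2779 | 0.3755 | 0.3875 | 0.3959 |

## 6. Conclusion

We have bounded from both sides the amount by which an investor holding whole units must exceed the minimal investment risk of Ref. [1]. For independent Gaussian returns and large capital, this premium is $(\alpha-1)\langle v\rangle/24$ plus a positive term of order $1/\alpha$. That term breaks the opportunity loss relation, and for unit variances it makes the minimal risk jump at $\alpha=1$. The Pythagorean theorem of the Sharpe ratio persists because the premium does not depend on the target return.

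We have not proved that $\Delta_N$ converges, and the constants in the bounds of order $1/\alpha$ differ by a factor of $8\pi$ for equal variances. Theorem 4 and Corollary 5 hold for every positive definite matrix, but Theorems 1–3 use Gaussian returns. The exact premium and its extension to other return distributions remain open.
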